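# When is asymptotically optimal model selection possible? Cross-validation and regression splines with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** A rule for choosing among least squares estimates is asymptotically optimal if its loss is $1+o_P(1)$ times the smallest loss in the family. This paper gives a necessary and sufficient condition for such a rule to exist, uniformly in the regression function. The errors are normal, the model dimensions tend to infinity, and the family is tame: its models of dimension at most $K$ can be approximated within one space of dimension $O(K)$. If any rule is optimal, then so is $C_p$. We then consider continuous tensor-product splines with quasi-uniform knots, a regular design, and dimension between $\log^3n$ and $n/\log^2n$. The same condition makes cross-validation optimal under independent right censoring, if the synthetic responses have uniformly integrable squares and variances bounded below. With two or more regressors the condition always holds, so the knots may be chosen freely. With one regressor, no rule is uniformly optimal over all quasi-uniform knot sets. Under censoring, AIC can lose a power of $n$.

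**Keywords:** model selection, asymptotic optimality, cross-validation, censored data, regression spline, free knots.

Let

$$Y=h(X)+\varepsilon, \tag{1}$$

where $X\in[0,1]^J$ and the error has mean zero. The responses are censored by independent variables $C_i$ with unknown distribution $G$, and the data are $X_i$, $z_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. Shi, Wang and Zhang [1] fitted a spline $\hat h_\lambda$ with knot set $\lambda$ to the synthetic responses of ref. [2]. They showed that a suitable number of knots gives the optimal rate of Stone [3]. They also asked whether a knot set $\hat\lambda$, chosen from a family $\Lambda$ by means of the data, can satisfy

$$U_n(\hat\lambda)\Big/\inf_{\lambda\in\Lambda}U_n(\lambda)=1+o_P(1),\qquad U_n(\lambda)=n^{-1}\sum_{i=1}^n\{\hat h_\lambda(X_i)-h(X_i)\}^2. \tag{2}$$

Their Theorem 3 asserts (2) for AIC, assuming moments of order $4s>4$ and $\sum_\lambda N(\lambda)^{-s}<\infty$, where $N(\lambda)$ is the dimension. This allows only polynomially many knot sets of each dimension. The forward/backward search [4] that they recommend ranges over exponentially many.

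For complete data, sufficient conditions for (2) were given by Shibata [5] for normal errors and by Li [6] under moment assumptions; see also refs. [7, 8]. Andrews [9] showed that cross-validation retains the property under heteroscedasticity, while criteria that only count parameters need not. Oracle inequalities are available under weaker moment conditions [10] and for censored responses [11]. In the other direction, $C_p$ can fail when the family is too rich [12], and selection among all subsets costs every rule a logarithmic factor [13, 14]. To our knowledge, these results do not determine the families for which (2) is attainable. They also leave open whether some other rule could succeed where the classical criteria fail.

We answer both questions for tame families, which include families of quasi-uniform splines. An optimal rule exists exactly when two Gaussian widths are negligible, and in that case $C_p$ is optimal. For splines, the same condition suffices for cross-validation with censored data, and no moment beyond the second is needed. It separates $J=1$, where optimal free-knot selection is impossible, from $J\ge2$, where it is possible. We also show that cross-validation cannot be replaced by AIC, so that Theorem 3 of ref. [1] does not hold as stated.

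## 1 Main results

We begin with general linear models. Let $\mathcal H=\mathcal H_n$ be a compact family of orthogonal projections of $\mathbb R^n$. Write $N(H)$ for the rank, and assume that $N_-=\min_HN(H)\to\infty$. We observe $y=\mu+e$ with $e\sim N(0,I)$, and the loss is $L(H)=\|Hy-\mu\|^2$. Fix $\kappa\in(0,\infty]$ and let $\mathcal M=\{\mu:\max_i|\mu_i|\le\kappa\}$. A possibly randomized rule $\hat H$ is called *optimal* if

$$\sup_{\mu\in\mathcal M}P\{L(\hat H)>(1+\eta)\min_HL(H)\}\to0\quad\text{for every }\eta>0 .$$

For $K\ge N_-$ put

$$\mathcal H(K)=\{H:N(H)\le K\},\qquad \mathcal H(K,\mu)=\{H\in\mathcal H(K):\|\mu-H\mu\|^2\le K\}.$$

With independent standard normal vectors $\xi,\xi'$, define

$$\chi(K)=E\sup_{\mathcal H(K)}\langle\xi,H\xi'\rangle,\qquad w(K,\mu)=E\sup_{\mathcal H(K,\mu)}\langle\xi,H\mu\rangle,$$

where $w=0$ if the set is empty. Our condition is

$$\sup_{K\ge N_-}\chi(K)/K\to0\quad\text{and}\quad\sup_{K\ge N_-,\ \mu\in\mathcal M}w(K,\mu)/K\to0. \tag{S}$$

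The family is called *tame* if for every $\eta>0$ there is a constant $A$ with the following property. For all large $n$ and every $K\ge N_-$, some orthogonal projection $P$ of rank at most $AK$ satisfies

$$\|\varphi-P\varphi\|\le\eta\|\varphi\|\quad\text{for all }\varphi\in\operatorname{ran}H+\operatorname{ran}H',\quad H,H'\in\mathcal H(K). \tag{3}$$

When $\kappa<\infty$ we also require $\max_iP_{ii}=o(1/\log n)$, uniformly in $K$. For $\kappa=\infty$, a family is tame whenever its models of dimension at most $K$ lie in a common space of dimension $O(K)$. The family of all small subsets of a much larger set of regressors is not tame.

**Theorem 1.** *For a tame family, the following statements are equivalent.*

(a) *Some rule is optimal.*

(b) *Condition (S) holds.*

(c) *The minimizer of $C_p(H)=\|y-Hy\|^2+2N(H)$ is optimal.*

We now turn to censored data and condition on the design points $x_1,\dots,x_n$. Fix a degree $m\ge1$ and a constant $\alpha>1$. A knot set $\lambda$ consists of one partition of $[0,1]$ for each axis. It is *admissible* if the lengths of all its intervals, over all axes, are within a factor $\alpha$ of one another. Let $S_\lambda$ be the space of tensor-product splines of degree $m$ with these simple knots, and let $N(\lambda)$ be its dimension. We identify functions with their vectors of values at the design points, and write $H_\lambda$ for the projection onto $S_\lambda$.

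Let $\hat G$ be the product-limit estimate of $G$. Put

$$Z_i=\frac{\delta_iz_i}{1-G(z_i)},\qquad \hat Z_i=\frac{\delta_iz_i}{1-\hat G(z_i-)},\qquad \hat h_\lambda=H_\lambda\hat Z,$$

$$\mathrm{CV}(\lambda)=\sum_{i=1}^n\Big\{\frac{\hat Z_i-\hat h_\lambda(x_i)}{1-(H_\lambda)_{ii}}\Big\}^2 .$$

We use the following assumptions.

**A1.** There are constants $b_1,b_2>0$ such that every dyadic cube of volume $v\ge(\log n)^{3/2}/n$ contains between $b_1nv$ and $b_2nv$ design points.

**A2.** $\Lambda=\Lambda_n$ is a closed family of admissible knot sets, and $\log^3n\le N(\lambda)\le n/\log^2n$ on $\Lambda$.

**A3.** The $Y_i$ are independent, with continuous distributions and means $h(x_i)$. The $C_i$ are i.i.d. and independent of the $Y_i$. The function $G$ is continuous, mass at $+\infty$ being allowed, and $G(Y_i)<1$ almost surely. For a constant $\sigma_0>0$ and a bounded function $\gamma$ with $\gamma(M)\to0$ as $M\to\infty$,

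$$\sigma_i^2:=\operatorname{Var}Z_i\ge\sigma_0^2,\qquad EZ_i^2I(|Z_i|>M)\le\gamma(M)\quad(M\ge0).$$

An i.i.d. design whose density is bounded away from zero and infinity satisfies A1 with probability tending to one. The family $\Lambda$ may depend on the design. In model (1) with $\varepsilon$ continuous and independent of $X$, the moment conditions in A3 hold if $h$ is bounded and

$$E\big[(1+\varepsilon^2)/\{1-G(\varepsilon+\sup h)\}\big]<\infty .$$

In particular the censoring weights may be unbounded. For splines, (S) refers to $\{H_\lambda:\lambda\in\Lambda\}$ with $\kappa=1$.

**Theorem 2.** *Under A1 and A2, the following statements are equivalent.*

(a) *For uncensored responses with $N(0,1)$ errors, some rule satisfies (2) uniformly over $|h|\le1$.*

(b) *Condition (S) holds.*

(c) *For every $\sigma_0$ and $\gamma$, the minimizer of CV satisfies (2) uniformly over all distributions obeying A3.*

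*Under (S), statement (c) remains true when both minimizations are restricted to an arbitrary, possibly data-dependent, nonempty closed subset of $\Lambda$.*

The last assertion covers any stepwise search within $\Lambda$: cross-validation picks asymptotically the best of the knot sets visited.

We next determine when (S) holds. Call $\Lambda$ *subexponential* if

$$\sup_{K\ge N_-}K^{-1}\log\#\{\lambda\in\Lambda:N(\lambda)\le K\}\to0 .$$

This is the signal-free form of the condition in ref. [5]. For $J=1$, call $\Lambda$ *separated* if there is a constant $A_0$ such that, for every $K$, any two distinct knots used by members of dimension at most $K$ are at least $1/(A_0K)$ apart. For example, each knot set may lie on a dyadic grid with $O(N(\lambda))$ points.

**Theorem 3.** *Assume A1 and A2.*

(i) *Every subexponential family satisfies (S).*

(ii) *If $J\ge2$, every family satisfies (S).*

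(iii) *If $J=1$, a separated family satisfies (S) if and only if it is subexponential.*

(iv) *Let $J=1$, and let $\Lambda$ consist of all admissible knot sets with dimension between integers $K_n'$ and $K_n\ge2K_n'$, or of all such sets whose interior knots are design points. Then no rule has property (a) of Theorem 2. If $K_n^{2r+1}\log n/n\to0$, this remains true when $h$ is restricted to the unit ball of the Hölder space $C^r$.*

The negative statements concern uniform optimality. They do not exclude (2) at an individual $h$.

**Corollary.** *Assume A1–A3 and (S). Let $h\in C^r$ with $0<r\le m+1$, and let $\Lambda$ contain a knot set of dimension of order $n^{J/(2r+J)}$. Then the minimizer of CV satisfies $U_n(\hat\lambda)=O_P(n^{-2r/(2r+J)})$.*

Finally, let $\mathrm{RSS}(\lambda)=\|\hat Z-\hat h_\lambda\|^2$ and $\mathrm{AIC}(\lambda)=\mathrm{RSS}(\lambda)e^{2N(\lambda)/n}$. Put

$$T(\lambda)=\sum_i(H_\lambda)_{ii}\sigma_i^2,\qquad\bar\sigma^2=n^{-1}\sum_i\sigma_i^2 .$$

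**Theorem 4.** (i) *Assume A1–A3 and (S). If $T(\lambda)/\{\bar\sigma^2N(\lambda)\}\to1$ uniformly on $\Lambda$, then AIC, GCV and FPE satisfy (2).*

(ii) *There is an example with $J=2$ and quantile knots that satisfies all the assumptions of Theorem 3 of ref. [1], and in which the ratio in (2) for each of these three criteria is of exact order $n^{1/6}$ in probability.*

## 2 Proof of Theorem 1

The letters $C$ and $c$ denote positive constants that do not depend on $n$. We use three standard facts.

**(G1)** (Sudakov–Fernique; ref. [15], Theorem 2.2.3.) Let $X_t,X_t'$ be centred Gaussian processes with $E(X_s-X_t)^2\le E(X'_s-X'_t)^2$ for all $s,t$. Then $E\sup(a_t+X_t)\le E\sup(a_t+X'_t)$ for any constants $a_t$.

**(G2)** (Decoupling; cf. ref. [16].) For square matrices $A_t$,

$$E\sup_t\big(a_t+\langle\xi,A_t\xi\rangle-\operatorname{tr}A_t\big)\le E\sup_t\big(a_t+2\langle\xi,A_t\xi'\rangle\big).$$

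To see this, use Jensen's inequality to replace the trace by $\langle\xi',A_t\xi'\rangle$. A rotation of $(\xi,\xi')$ turns the difference of the quadratic forms into $\langle\xi,A_t\xi'\rangle+\langle\xi',A_t\xi\rangle$. Then use convexity of the supremum.

**(G3)** (Poincaré and Efron–Stein [17].) We have $\operatorname{Var}f(\xi)\le E\|\nabla f(\xi)\|^2$. For a function of independent variables, $\operatorname{Var}f\le\sum_iE(f-f^{(i)})_+^2$, where $f^{(i)}$ is obtained by resampling the $i$th variable.

Applying (G1) conditionally on $\xi$ and then on $\xi'$ gives

$$E\sup_{\mathcal H(K)}\langle A\xi,HA'\xi'\rangle\le\|A\|\,\|A'\|\,\chi(K). \tag{4}$$

Hence, by (G2), for $u\sim N(0,\Sigma)$ with $\Sigma\preceq I$,

$$E\sup_{\mathcal H(K)}\|Hu\|^2\le K+2\chi(K),\qquad E\sup_{\mathcal H(K)}\big|\|Hu\|^2-\operatorname{tr}H\Sigma\big|\le4\chi(K)+2\sqrt K. \tag{5}$$

Write $R(H)=N(H)+\|\mu-H\mu\|^2$.

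**Lemma 1.** *Assume (S). Let $e$ be standard normal, or let it have independent centred coordinates bounded by a fixed $M$. Put $T_e(H)=\sum_iH_{ii}Ee_i^2$. Then, uniformly in $H,H'$ and $\mu\in\mathcal M$,*

$$\|He\|^2=T_e(H)+o_P(N(H)), \tag{6}$$

$$\langle e,(H-H')\mu\rangle=o_P\{R(H)+R(H')\}. \tag{7}$$

*In the bounded case, also $\sum_iH_{ii}e_i^2=T_e(H)+o_P(N(H))$. Only (7) uses the second half of (S).*

*Proof.* For each assertion, let $W_K$ be the supremum of the absolute error over $\mathcal H(K)$, or, for (7), over pairs in $\mathcal H(K,\mu)$. It suffices to show that $EW_K=o(K)$ uniformly and that $\operatorname{Var}W_K\le CK$. Chebyshev's inequality can then be summed over $K=2^jN_-$. For normal $e$, both bounds follow from (5), (S) and (G3).

Let $e$ be bounded. If $U$ is centred with $|U|\le M$, and $V$ is centred and nondegenerate, then

$$Ef(U)\le Ef(C_VMV)\quad\text{for every convex }f .$$

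Indeed, $U$ is dominated in convex order by any centred two-point law whose atoms enclose $[-M,M]$, and $E\{V\mid I(V>0)\}$ has a two-point law.

The suprema of $|\langle e,(H-H')\mu\rangle|$ and of $|\sum_{i\ne j}H_{ij}e_ie_j|$ are convex in each $e_i$. To bound their means we may therefore replace the $e_i$, one at a time, by $CM\xi_i$. In the diagonal sum we may replace $e_i^2-Ee_i^2$ by $CM^2(\xi_i^2-1)$. The diagonal part of $\langle\xi,H\xi\rangle-N(H)$ is its conditional expectation given $(|\xi_i|)_i$. So (5) bounds the diagonal and off-diagonal parts separately, and all the means are $o(K)$.

By (G3), the variances of the linear, diagonal and off-diagonal suprema are at most constant multiples of

$$\sup\|(H-H')\mu\|^2,\qquad\sup\sum_iH_{ii}^2,\qquad E\sup\|(H-\operatorname{diag}H)e\|^2 .$$

Each is $O(K)$, the last by the same replacement and (5). ∎

*Proof that (b) implies (c).* We have

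$$C_p(H)=\|e\|^2+L(H)+2\langle e,\mu-H\mu\rangle-2\{\|He\|^2-N(H)\}.$$

By Lemma 1, uniformly, $L(H)=\{1+o_P(1)\}R(H)$ and

$$C_p(H)-C_p(H')=L(H)-L(H')+o_P\{L(H)+L(H')\}.$$

Take for $H$ and $H'$ the minimizers of $C_p$ and $L$. This part does not use tameness.

Clearly (c) implies (a). Now let $\hat H$ be an optimal rule. We derive the two halves of (S) in turn.

The idea is as follows. The loss satisfies $\|\mu\|^2-L(H)=\langle H(\mu+e),\mu-e\rangle$. If $\mu$ is drawn from $N(0,I)$, then $\mu-e$ is independent of the data $\mu+e$. The oracle can exploit $\mu-e$, and a rule cannot. Tameness allows us to confine this prior to $O(K)$ dimensions.

*Step 1: the first half of (S).* Suppose that it fails. Along a subsequence, $\sup_K\chi(K)/K>c_0$ for some $0<c_0\le1/1000$. Let $K$ be the largest integer with $\chi(K)\ge c_0K$. Then $\chi(K')<c_0K'$ for integers $K'>K$, and $\chi(K)\le2c_0K$.

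Apply (3) with $\eta^2=c_0/4$. Let $P_1$ be the projection for $K$. Put $K_1=\max(K,2\operatorname{rank}P_1)$, and let $P_2$ be the projection for $K_1$. Define

$$\Sigma=\tfrac1{24}P_1+\tfrac{23}{24}P_2,\qquad\ell(H)=\operatorname{tr}H(I-\Sigma)\ge0 .$$

Both $K_1$ and $\operatorname{tr}\Sigma$ are $O(K)$. Moreover,

$$\ell(H)\le c_0K/4\ \text{ if }N(H)\le K,\qquad\ell(H)\ge N(H)/48\ \text{ if }N(H)>K_1, \tag{8}$$

$$\|(I-\Sigma)\varphi\|\le\|\varphi\|/12\quad\text{for }\varphi\in\operatorname{ran}H+\operatorname{ran}H',\quad H,H'\in\mathcal H(K_1). \tag{9}$$

Draw $\mu\sim N(0,\Sigma)$ independently of $e$. Then $\mu\in\mathcal M$ with probability tending to one, and $\min L=O_P(K)$. Optimality therefore gives

$$L(\hat H)-\min L=o_P(K). \tag{10}$$

Put

$$B=(I+\Sigma)^{1/2},\qquad D=(I-\Sigma)(I+\Sigma)^{-1},\qquad F=2\Sigma^{1/2}B^{-1}.$$

Gaussian regression gives $y=B\xi$ and $\mu-e=-DB\xi+F\xi'$, with $\xi'$ independent of $y$. Hence

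$$\Gamma(H):=\|\mu\|^2-L(H)=\|H\mu\|^2-\|He\|^2=-\ell(H)+q(H)+p(H),$$

where

$$q(H)=\ell(H)-\langle HB\xi,DB\xi\rangle,\qquad p(H)=\langle HB\xi,F\xi'\rangle .$$

The quadratic form $q(H)$ is centred. Also $\|B\|\le\sqrt2$, $\|F\|\le\sqrt2$ and $\|DB\|\le1$.

We first exclude large models. Let $K'=2^jK_1$ with $j\ge1$. By (G2) and (4),

$$E\sup_{\mathcal H(K')}(q+p)\le(2\sqrt2+2)\chi(K')\le5c_0K'.$$

By (8), the supremum of $\Gamma$ over $K'/2<N(H)\le K'$ then has mean at most $-K'/200$. Its variance is $O(K')$, by (G3) and (5). Summing Chebyshev's inequality over $j$, we find that $\Gamma(H)\le-K/200$ for all $H$ with $N(H)>K_1$, with probability tending to one.

A fixed $H_0\in\mathcal H(K)$ has $\Gamma(H_0)\ge-c_0K/4-o_P(K)$. So (10) forces $N(\hat H)\le K_1$ with probability tending to one. Let $\tilde H=\hat H$ on this event, and $\tilde H=H_0$ otherwise.

For the rest of this step, suprema are over $\mathcal H(K_1)$. The function $\sup\|He\|$ is 1-Lipschitz in $e$, so (5) and Gaussian concentration give $E\sup\Gamma^2=O(K^2)$. By uniform integrability, (10) implies

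$$E\sup\Gamma-E\Gamma(\tilde H)=o(K). \tag{11}$$

Define

$$\Phi(s)=E\sup\{-\ell(H)+s\langle\xi,H\xi'\rangle\}.$$

This function is convex and even, and $\Phi(0)\le0$. For $\varphi$ as in (9),

$$\|BD\varphi\|\le\|\varphi\|/12,\qquad\|F\varphi\|^2\ge2\langle\varphi,\Sigma\varphi\rangle\ge\|\varphi\|^2 .$$

Every vector $(H-H')x$ is such a $\varphi$. Apply (G2), then (G1) conditionally on $\xi$, and then (G1) conditionally on $\xi'$. This gives

$$E\sup(-\ell\pm q)\le\Phi(2\sqrt2/12)\le\Phi(1/4). \tag{12}$$

Since $B\succeq I$, two conditional applications of (G1) in the opposite direction give

$$E\sup(-\ell+p/2)\ge\Phi(1/2). \tag{13}$$

Now $-\ell+p/2$ is the average of $\Gamma$ and $-\ell-q$. Hence (12) and (13) yield $E\sup\Gamma\ge2\Phi(1/2)-\Phi(1/4)$.

On the other hand, $\tilde H$ is independent of $\xi'$. Thus $Ep(\tilde H)=0$, and (12) gives $E\Gamma(\tilde H)\le\Phi(1/4)$. Convexity gives $\Phi(1/4)\le\Phi(1/2)/2$. Therefore

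$$E\sup\Gamma-E\Gamma(\tilde H)\ge\Phi(1/2)\ge\chi(K)/2-c_0K/4\ge c_0K/4 .$$

This contradicts (11).

*Step 2: the second half of (S).* Suppose that, along a subsequence, $w(K,\mu_0)\ge c_0K$ with $\mu_0\in\mathcal M$ and $0<c_0\le1$. Put $t=c_0/4$, and let $P$ be the projection in (3) for $K$ and $\eta=t$. Draw

$$\mu=t\mu_0+u,\qquad u\sim N(0,P).$$

Again $\mu\in\mathcal M$ with probability tending to one. Write $\rho_H=(I-H)\mu_0$ and $\ell(H)=\operatorname{tr}H(I-P)$.

Compare $\hat H$ with a fixed member of $\mathcal H(K,\mu_0)$. With probability tending to one, $L(\hat H)\le CK$ and $\|u\|^2\le CK$. By Step 1 and (6), also $\|\hat He\|^2\ge N(\hat H)/2$. So, for a large constant $C_1\ge1$ and with probability tending to one, $\hat H$ belongs to

$$\mathcal H'=\{H:N(H)\le C_1K,\ \|\rho_H\|^2\le C_1K\}.$$

Off this event, replace $\hat H$ by a fixed member of $\mathcal H'$, and call the resulting rule $\tilde H$.

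By (5) and Step 1, uniformly on $\mathcal H'$,

$$L(H)=\|u\|^2-\Psi(H)+o_P(K),\qquad\Psi(H)=-t^2\|\rho_H\|^2-\ell(H)-2t\langle\rho_H,u\rangle .$$

On $\mathcal H'$ we have $|\Psi|\le C(K+\|u\|^2)$. Optimality and uniform integrability give

$$E\sup_{\mathcal H'}\Psi-E\Psi(\tilde H)=o(K). \tag{14}$$

We can write $u=(P\xi+P\xi')/\sqrt2$, where $P\xi=P(y-t\mu_0)/\sqrt2$ and $\xi'$ is independent of $y$. Define

$$W(s)=E\sup_{\mathcal H'}\{-t^2\|\rho_H\|^2-\ell(H)+s\langle\rho_H,P\xi\rangle\}.$$

Then $E\sup\Psi=W(2t)$ and $E\Psi(\tilde H)\le W(\sqrt2t)$. Since $W$ is convex and $W(0)\le0$, we have $W(2t)\ge\sqrt2\,W(\sqrt2t)$.

Restrict the supremum to $\mathcal H(K,\mu_0)$. There $\ell\le t^2K$, and $\|P(\rho_H-\rho_{H'})\|\ge\|\rho_H-\rho_{H'}\|/\sqrt2$ by (3). So (G1) gives

$$W(\sqrt2t)\ge t\,w(K,\mu_0)-2t^2K\ge c_0^2K/8 .$$

The left side of (14) is thus at least $(\sqrt2-1)c_0^2K/8$, a contradiction. ∎

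## 3 Proof of Theorem 2

For $K\le n/\log^2n$, let $k(K)$ be the least power of 2 that is at least $\alpha K^{1/J}$. All intervals of an admissible knot set of dimension at most $K$ have length at least $1/k(K)$.

Given $k$, let $Q$ range over the dyadic cubes of side $1/k$. For $v\in\mathbb R^n$, put

$$M_Q(v)=\max_{\mathcal R\subset Q}\Big|\sum_{x_i\in\mathcal R}v_i\Big|,$$

where $\mathcal R$ runs over boxes with sides parallel to the axes.

**Lemma 2.** *Let $k=k(K)$, and let $\varphi\in S_\lambda+S_{\lambda'}$, where $\lambda,\lambda'$ are admissible and of dimension at most $K$. The following hold for large $n$.*

(a) *$\|\varphi\|^2\asymp n\int\varphi^2$, and $\sup\varphi^2\le Ck^J\|\varphi\|^2/n$.*

(b) *Fix a power $A$ of 2, and let $P$ project onto the functions that are constant on dyadic cubes of side $1/(Ak)$. Then $\|\varphi-P\varphi\|^2\le CA^{-1}\|\varphi\|^2$, with $C$ independent of $A$.*

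(c) *For every $v\in\mathbb R^n$, $\ \langle\varphi,v\rangle^2\le C\|\varphi\|^2k^Jn^{-1}\sum_QM_Q(v)^2$.*

*Proof.* Consider one axis. Let $g$ be a spline of degree $m$ whose simple knots are those of $\lambda$ and $\lambda'$ on that axis. Call a polynomial piece *short* if its length is less than $1/(2k)$. A short piece does not touch 0 or 1. Two short pieces cannot be adjacent, since two of their three endpoints would come from the same knot set.

Let $I$ be a dyadic interval of length $1/k$, let $I^*$ be its union with its neighbours, and put $\nu^2=k\int_{I^*}g^2$. Consider the long pieces that meet $I$ or adjoin a short piece meeting $I$. Each overlaps $I^*$ in length at least $1/(2k)$. On these overlaps, equivalence of norms for polynomials gives $|g^{(j)}|\le Ck^j\nu$ for $j\le m$.

On a short piece, $g^{(m-1)}$ is affine and matches its neighbours at both ends. So the same bounds hold there for $j\le m-1$. When $m=1$, $g$ is monotone on that piece. In all cases, the supremum and the total variation of $g$ on $I$ are at most $C\nu$.

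The restrictions of such splines to $I^*$ form a space of bounded dimension. Choose on each axis a basis that is orthonormal for $k\,dx$ on $I^*$. On a cube $Q$, the function $\varphi$ is then a sum of boundedly many products of univariate functions, each with bounded supremum and variation. The coefficients have sum of squares

$$\nu_Q^2=k^J\int_{Q^*}\varphi^2,\qquad\text{and}\qquad\sum_Q\nu_Q^2\le3^Jk^J\int\varphi^2 ,$$

where $Q^*$ is the product of the intervals $I^*$.

It follows that $\sup_Q|\varphi|\le C\nu_Q$. It also follows that the squared oscillations of $\varphi$ on the subcubes of $Q$ of side $1/(Ak)$ sum to at most $CA^{J-1}\nu_Q^2$. Summing over all these small cubes $Q'$ gives

$$\sum_{Q'}|Q'|\,(\operatorname{osc}_{Q'}\varphi)^2\le CA^{-1}\int\varphi^2 .$$

Together with A1, this proves (a) on taking $A$ large, and then (b).

A function of bounded variation is a signed mixture of indicators of intervals. Hence $|\sum_{x_i\in Q}\varphi(x_i)v_i|\le C\nu_QM_Q(v)$. The Cauchy–Schwarz inequality and (a) give (c). ∎

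By (a), $H_\lambda$ has rank $N(\lambda)$, and

$$\max_i(H_\lambda)_{ii}\le CN(\lambda)/n. \tag{15}$$

By (b) and A1, the spline family is tame with $\kappa=1$. For $K$ above the largest dimension in $\Lambda$, we use the projection belonging to that dimension. Thus (a) implies (b) in Theorem 2, by Theorem 1. Clearly (c) implies (a). It remains to prove (c) under (S).

Let $S(t)=\sum_iP(z_i>t)$, and put $\psi(t)=\min\{1,(\log n/S(t))^{1/2}\}$.

**Lemma 3.** *For each $\beta>0$ there is a constant $C_\beta$ such that, for large $n$ and with probability at least $1-\beta$,*

$$|\hat Z_i-Z_i|\le C_\beta|Z_i|\psi(z_i)\quad\text{for all }i.$$

*Proof.* Let $r(t)=\#\{i:z_i\ge t\}$. For a large constant $A$, choose $t_j$ with $S(t_j)=2^jA$, for those $j\ge0$ with $2^jA<n$. Chernoff's bound at the points $t_j$ and monotonicity show that $r(t)\ge S(t)/4$ for all $t\le t_0$, except with probability at most $\sum_j\exp(-2^jA/8)$.

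The censoring events have intensity $r(t)\,dG(t)/\{1-G(t)\}$. By Duhamel's equation [18], $V=(1-\hat G)/(1-G)$ is, up to the last observation, a local martingale starting at 1, with predictable variation

$$\int\frac{V(s-)^2\,dG(s)}{r(s)\{1-G(s)\}} .$$

Stop it when $r<S/4$ or $|V-1|>1/2$. The function $S/(1-G)$ is nonincreasing, so the stopped variation up to time $t$ is at most $9/S(t)$.

By Doob's inequality, the stopped process satisfies $|V-1|<1/2$ up to $t_0$, except with probability $36/A$. For each $j$, it satisfies $|V-1|\le A\{\log n/S(t_j)\}^{1/2}$ up to $t_j$, except with probability $9/(A^2\log n)$. There are at most $\log_2n$ values of $j$. For large $A$, therefore, $|1/V(t-)-1|\le C\psi(t)$ for all $t\le t_0$, with probability at least $1-\beta/2$.

If $z_i>t_0$, the product defining $\hat G$ gives

$$1-\hat G(z_i-)\ge\{1-\hat G(t_0)\}/r(t_0).$$

Hence $0\le1/V(z_i-)\le2r(t_0)$. Since $Er(t_0)=A$, and since $\psi(z_i)=1$ for large $n$, Markov's inequality completes the proof. ∎

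Put $\tau_n=\sqrt n/\log n$. For a fixed $M$, write $e=\hat Z-h=e'+e''+d$. Here $e_i'$ and $e_i''$ are the centred versions of $Z_iI(|Z_i|\le M)$ and $Z_iI(M<|Z_i|\le\tau_n)$, and $d$ is the remainder. Let $v=e''+d$.

**Lemma 4.** *Given $\beta>0$, the following holds for every sufficiently large fixed $M$ and all large $n$. With probability at least $1-\beta$,*

$$\|v\|^2\le\beta n,\qquad\sum_QM_Q(v)^2\le\beta n\quad\text{for all }k=k(K),\quad\log^3n\le K\le n/\log^2n .$$

*Proof.* Let $n_Q\asymp nk^{-J}$ be the number of design points in $Q$. A sum over a box is a signed sum of $2^J$ sums over orthants. For independent centred summands, Cairoli's inequality [19] bounds the $p$th moment of the largest orthant sum by $\{p/(p-1)\}^{pJ}$ times that of the total sum. Hence

$$EM_Q(e'')^2\le Cn_Q\gamma(M),\qquad EM_Q(e'')^4\le C(n_Q^2+n_Q\tau_n^2).$$

Different cubes are independent. So $n^{-1}\sum_QM_Q(e'')^2$ has mean at most $C\gamma(M)$ and variance at most $C(k^{-J}+\log^{-2}n)$. These variances sum to $o(1)$ over the $O(\log n)$ values of $k$. Also $E\|e''\|^2\le n\gamma(M)$. This deals with $e''$.

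By Lemma 3, outside an event of arbitrarily small probability, $|d_i|\le CD_i$ for all $i$, where

$$D_i=|Z_i|\psi(z_i)+|Z_i|I(|Z_i|>\tau_n)+1/\tau_n .$$

The $D_i$ are independent. Since $S$ is continuous,

$$\sum_iE\psi(z_i)^2=\int_0^n\min(1,s^{-1}\log n)\,ds\le C\log^2n .$$

The Cauchy–Schwarz inequality gives $\sum_i(ED_i)^2\le C\log^2n$. Uniform integrability of the $Z_i^2$ gives $\sum_iED_i^2=o(n)$. Now

$$\sum_Q\Big(\sum_{x_i\in Q}D_i\Big)^2=\sum_iD_i^2+\sum_Q\ \sum_{i\ne j;\ x_i,x_j\in Q}D_iD_j .$$

The first term is $o_P(n)$ and does not depend on $k$. The second has expectation at most $Cnk^{-J}\log^2n$, and the sum of these bounds over $k$ is $O(n/\log n)$. This deals with $d$. ∎

*Completion of the proof.* Write $N$ and $R$ for $N(\lambda)$ and $R(\lambda)=N(\lambda)+\|h-H_\lambda h\|^2$. Primes on $N$ and $R$ refer to $\lambda'$. On the event of Lemma 4, Lemma 2(c) and (15) give

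$$\|H_\lambda v\|^2\le C\beta N,\qquad\sum_i(H_\lambda)_{ii}v_i^2\le C\beta N,\qquad|\langle v,(H_\lambda-H_{\lambda'})h\rangle|\le C\sqrt\beta\,(R+R').$$

Next apply Lemma 1 to $e'$. Assumption A3 bounds $h$, and $w(K,b\mu)\le b\,w(K,\mu)$ for $b\ge1$, so (7) is available for $\mu=h$. Also $|\operatorname{Var}e_i'-\sigma_i^2|\le C\gamma(M)^{1/2}$. Since $\beta$ and $\gamma(M)$ can be made arbitrarily small, we obtain, uniformly in $\lambda$ and $\lambda'$,

$$\|H_\lambda e\|^2=T(\lambda)+o_P(N),\qquad\sum_i(H_\lambda)_{ii}e_i^2=T(\lambda)+o_P(N),$$

$$\langle e,(H_\lambda-H_{\lambda'})h\rangle=o_P(R+R'),\qquad\|e\|^2=n\bar\sigma^2+o_P(n).$$

In particular, $L(\lambda)=nU_n(\lambda)$ satisfies

$$L(\lambda)=\|h-H_\lambda h\|^2+T(\lambda)+o_P(N)\asymp R. \tag{16}$$

Expanding the residual sum of squares gives

$$\mathrm{RSS}(\lambda)-\mathrm{RSS}(\lambda')=\{L-2T\}(\lambda)-\{L-2T\}(\lambda')+o_P(R+R'). \tag{17}$$

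The residual vector $\hat e=\hat Z-\hat h_\lambda$ satisfies $\|\hat e-e\|^2=L(\lambda)$. By (15) and $N/n\to0$,

$$\sum_i(H_\lambda)_{ii}|\hat e_i^2-e_i^2|\le\frac{CN}n\big(\|e\|\sqrt L+L\big)=o_P(R),\qquad\sum_i(H_\lambda)_{ii}^2\hat e_i^2=o_P(R).$$

Expanding the denominators in CV, we get $\mathrm{CV}(\lambda)=\mathrm{RSS}(\lambda)+2T(\lambda)+o_P(R)$. With (16) and (17), this yields

$$\mathrm{CV}(\lambda)-\mathrm{CV}(\lambda')=L(\lambda)-L(\lambda')+o_P\{L(\lambda)+L(\lambda')\},$$

uniformly over all pairs and over all distributions obeying A3. This proves (c), including its version for subsets of $\Lambda$. ∎

The Corollary follows from (16) and the approximation bound $\|h-H_\lambda h\|^2\le CnN(\lambda)^{-2r/J}$ of ref. [20].

## 4 Proof of Theorems 3 and 4

*Proof of Theorem 3(i).* Let $M_K$ be the number of members of dimension at most $K$. For $H\in\mathcal H(K)$ and $0<s\le1/2$,

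$$Ee^{s\langle\xi,H\xi'\rangle}=(1-s^2)^{-N(H)/2}\le e^{Ks^2}.$$

Hence $\chi(K)\le s^{-1}\log M_K+Ks$. The bound for the maximum of normal variables gives $w(K,\mu)\le(2K\log M_K)^{1/2}$. Since $s$ can be arbitrarily small, (S) follows.

*Proof of (ii).* An admissible knot set of dimension at most $K$ has $O(K^{1/J})$ knots. For each choice of the numbers of knots on the axes, take a maximal $n^{-4}$-separated set of knot vectors in $\Lambda$, in the supremum norm. The resulting finite family satisfies

$$\log M_K\le CK^{1/J}\log n=o(K),$$

because $J\ge2$ and $K\ge\log^3n$. By (i), it satisfies (S).

For $m\ge1$, quasi-uniform B-splines are Lipschitz in their knots, in the supremum norm, with constant $O(K^{1/J})$. This follows from the B-spline recurrence. By stability of the B-spline basis [20] and Lemma 2(a), every $H_\lambda$ is within $O(n^{-3})$ in operator norm of a projection of the same rank from the finite family. Thus $\chi(K)$ and $w(K,\mu)$ exceed the corresponding quantities for the finite family at $2K$ by at most $o(1)$. This proves (S).

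For the remaining parts we need a lower bound on $\chi$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 5.** *Suppose that $\mathcal H(K)$ contains $e^{cK}$ projections with $\|H-H'\|_F^2\ge cK$ for every pair, and that $K\to\infty$. Then $\chi(K)\ge c'K$ for some $c'>0$.*

*Proof.* The eigenvalues of $(H-H')^2$ lie in $[0,1]$. The lower tail bound for weighted chi-square sums [21] gives

$$P\{\|(H-H')\xi\|^2<cK/2\}\le e^{-cK/16}.$$

Keep $\lfloor e^{cK/64}\rfloor$ of the projections. With probability tending to one, the vectors $H\xi$ are then pairwise at distance at least $(cK/2)^{1/2}$. Apply Sudakov's minoration [17] conditionally on $\xi$. ∎

*Proof of (iii).* Sufficiency is (i). Suppose that $\Lambda$ is separated and not subexponential. Along a subsequence, it has $e^{cK}$ members of dimension at most $K$, for some $K\to\infty$. They are subsets of one set of $O(K)$ points with spacing at least $g=1/(A_0K)$.

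For small $c_1$, a Hamming ball of radius $c_1K$ contains at most $e^{cK/2}$ of these subsets. We can therefore select $e^{cK/2}$ members whose pairwise symmetric differences have at least $c_1K$ elements.

Take two of them, labelled so that $\lambda\setminus\lambda'$ has at least $c_1K/2$ elements. The intervals of $\lambda$ then have lengths of order $1/K$. Choose at least $c_2K$ knots $t\in\lambda\setminus\lambda'$ and B-splines $B_t\in S_\lambda$, such that $t$ is interior to the support of $B_t$, and the supports are disjoint and avoid 0 and 1.

The $m$th derivative of $B_t$ has a jump of order $K^m$ at $t$. Every $s\in S_{\lambda'}$ is a single polynomial on $(t-g,t+g)$. By rescaling, for all coefficients $\theta_t$,

$$\int\Big(\sum_t\theta_tB_t-s\Big)^2\ge\frac cK\sum_t\theta_t^2\ge c\int\Big(\sum_t\theta_tB_t\Big)^2 .$$

By Lemma 2(a), $\|(I-H_{\lambda'})\varphi\|\ge c\|\varphi\|$ on a subspace of $S_\lambda$ of dimension at least $c_2K$. Hence

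$$\|H_\lambda-H_{\lambda'}\|_F^2\ge\operatorname{tr}H_\lambda(I-H_{\lambda'})\ge cK .$$

By Lemma 5, the first half of (S) fails.

*Proof of (iv).* Let $k=K_n-m$. Choose $0<a<1/2$ with $(1+a)/(1-a)<\alpha$. For $1\le j<k$, place the $j$th knot at the design point nearest to $j/k$, or at the design point nearest to $(j+a)/k$. By A1, these displacements are $o(1/k)$. We obtain a separated subfamily of $\Lambda$ with $2^{k-1}$ members, all of dimension $K_n$. By the proof of (iii), the first half of (S) fails for this subfamily, and hence for $\Lambda$. Theorem 2 gives the first claim.

For the Hölder claim, only Step 1 of section 2 is needed. In Lemma 2(b), replace the indicator of each small interval by a rescaled copy $f_I$ of a fixed smooth function. This function takes values in $[0,1]$, is supported inside the interval, and equals 1 except on an arbitrarily small fraction of it. By A1, the projections onto the spans of the $f_I$ still satisfy (3).

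The prior mean in Step 1 is now a sum of two functions of the form $c\sum_I\xi_If_I/\|f_I\|$, each involving $O(K_n)$ intervals. Its $C^r$ norm is

$$O_P\{K_n^r(K_n\log n/n)^{1/2}\}=o_P(1).$$

So optimality over the unit ball of $C^r$ is enough to obtain (10), and the same contradiction follows. ∎

*Proof of Theorem 4.* Up to a factor that does not depend on $\lambda$, each of the three criteria equals

$$\mathrm{RSS}(\lambda)\{1+2N/n+O(N^2/n^2)\}=\mathrm{RSS}(\lambda)+2\bar\sigma^2N+o_P(R). \tag{18}$$

Part (i) follows from (16)–(18).

For (ii), divide $[0,1]^2$ into four equal squares. Let $X$ have density $2-b$ on the two diagonal squares and density $b$ on the other two, where $0<b<1$. Both marginals are uniform. Let $h$ be smooth with $0\le h\le1$, supported in one off-diagonal square, and equal to 1 on a smaller square $Q_0$. Let $\varepsilon$ be independent of $X$ and uniform on $[-a,a]$, where $a<1/4$. Let $G$ spread mass $1/2$ uniformly over each of $[a,2a]$ and $[2,3]$.

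Take $m=1$ and $\Lambda=\{\lambda_1,\lambda_2\}$. These knot sets have, respectively, $\lfloor n^{1/4}\rfloor$ and $\lfloor n^{1/3}\rfloor$ intervals on each axis, with knots at the sample quantiles.

The synthetic responses are bounded. At the upper endpoint $1+a$ of $Y$ we have $G=1/2$, and $P(Y>2a)>0$. Hence the assumptions of Theorem 3 of ref. [1] hold. With probability tending to one the design and the knots satisfy A1 and A2, and A3 and (S) then hold as well.

The variance of $Z$ given $X=x$ equals $a^2/3$ where $h=0$. It is at most 4 everywhere, and at least 1 on $Q_0$. Consequently

$$\bar\sigma^2\le a^2/3+b+o_P(1).$$

The sum of $(H_{\lambda_2})_{ii}$ over $x_i\in Q_0$ is at least the dimension of the space of splines supported in $Q_0$. Thus

$$T(\lambda_2)\ge\{|Q_0|+o_P(1)\}N(\lambda_2).$$

Choose $a$ and $b$ so that $a^2+3b<|Q_0|$.

Both approximation errors $\|h-H_{\lambda_j}h\|^2$ are $O_P(1)$, and $N(\lambda_1)=o(N(\lambda_2))$. By (16)–(18), the criterion at $\lambda_2$ minus the criterion at $\lambda_1$ equals

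$$2\bar\sigma^2N(\lambda_2)-T(\lambda_2)+o_P(N(\lambda_2)).$$

This is negative with probability tending to one, so $\lambda_2$ is selected. By (16),

$$U_n(\lambda_2)/U_n(\lambda_1)\asymp N(\lambda_2)/N(\lambda_1)\asymp n^{1/6}.\qquad∎$$

The argument in ref. [1] centres $e^{\mathsf T}H_\lambda e$ at $\sigma^2N(\lambda)$, with $\sigma^2$ the unconditional variance of the synthetic errors. The correct centre is $T(\lambda)$. Censoring makes the synthetic errors heteroscedastic even when $\varepsilon$ is independent of $X$, and the example shows that the difference matters.
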